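\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vk}{\mathbf{k}}
\newcommand{\vK}{\mathbf{K}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}

\title{A Short Convergence Proof for\\
Bayesian Multi-Scale Optimistic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
BaMSOO is a tree search for the maximum of a Gaussian process sample. It
skips evaluations that look unpromising and records lower confidence bounds
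in their place. Wang, Shakibi, Jin and de Freitas proved that its loss decays
polynomially. The difficult part of their proof is to show that the recorded
values are not too low, which they do by estimating the posterior variance
near the maximizer. We give a short proof in which the decision to skip
supplies this estimate by itself. With high probability, the recorded value of
every node overstates its suboptimality by at most a logarithmic factor, and a
count of near-optimal cells then gives the theorem. The algorithm, its
confidence bounds and the success probability are unchanged. The proof uses no
Hilbert space theory, no derivative of the kernel, no burn-in period and no
induction on depth. It also yields faster rates, including a stretched
exponential rate at a quadratic maximum.
\end{abstract}

\section{Introduction}

We wish to maximize a function $f$ on a compact set
$\calX\subseteq\mathbb{R}^D$ from exact but costly evaluations. If $f^+$ is
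the largest value that an algorithm has observed by stage $n$, its loss is
\[
r_n=f^*-f^+,\qquad\text{where } f^*=\sup_{\vx\in\calX}f(\vx).
\]

\emph{Bayesian optimization} models $f$ as a Gaussian process (GP) and lets the
posterior guide the evaluations \citep{Srinivas2010,deFreitas2012}.
\emph{Simultaneous optimistic optimization} (SOO) has no model, and refines a
tree of cells at all scales at once \citep{Munos2011}. The BaMSOO algorithm of
\citet{Wang2014} runs SOO but omits the evaluations that the posterior declares
unpromising. Their main result, restated below as Corollary~\ref{cor:main}, is
a polynomial bound on its loss.

The original proof has ten lemmas. Three of them, drawn from
\citet{deFreitas2012}, use the reproducing kernel Hilbert space to bound the
posterior standard deviation by a multiple of the distance to an evaluated
point. Another finds an evaluated point near each skipped node on the branch of
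the maximizer. This works only close to the maximizer, so two more lemmas
establish a burn-in period. The induction on depth of \citet{Munos2011} is then
carried out with enlarged sets of near-optimal nodes.

We know of no other proof for BaMSOO. Later guarantees concern different
algorithms. \citet{Kawaguchi2015} obtain faster rates by recording upper bounds
at skipped nodes and evaluating these nodes once they are selected.
\citet{Shekhar2018} refine a cell when the uncertainty at its center is small
compared with the variation of $f$ over it. Both papers quote the polynomial
rate as the known guarantee for BaMSOO. \citet{TranThe2021} change the
partition and the sampling rule, and use higher-order variance estimates for
smooth Mat\'ern kernels. \citet{Bartlett2019} give a short analysis of a
sequential alternative to SOO that involves no GP.

This paper proves the result of \citet{Wang2014} from the following
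observation. Consider a node with posterior standard deviation $\sigma$,
confidence multiplier $B$ and upper confidence bound $\calU$. The usual union
bound has enough slack to give $f\le\calU-\sigma/B$ in place of $f\le\calU$.
A node is skipped only if $\calU<f^+\le f^*$. Hence every skipped node
satisfies
\[
\sigma\le B\,(f^*-f).
\]
This holds anywhere in $\calX$ and from the first step, wherever the evaluated
points lie. It replaces all six lemmas described above.

The remaining ingredients are known. The union bound is that of
\citet{Srinivas2010}. The comparison of expanded nodes with the branch of the
maximizer, and the packing of near-optimal cells, are due to
\citet{Munos2011}. Comparing confidence widths with suboptimality gaps is
common in bandit theory, for example in the saturated arms of
\citet{Agrawal2013}, and \citet{Liu2027} exploits a margin between the
prediction error and the exploration bonus in an analysis of GP-UCB. Our
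contribution is to see that BaMSOO already has such a margin, and that the
margin alone controls its recorded values. Apart from elementary facts about
Gaussian variables, everything we use is proved in the Appendix.

\section{GP confidence bounds}

Let $f\sim\mathrm{GP}(0,\kappa)$ have been evaluated at
$\vx_1,\dots,\vx_t$, with vector of values $\mathbf{f}$. Put
$\vK=[\kappa(\vx_i,\vx_j)]_{i,j}$ and $\vk=[\kappa(\vx_i,\vx)]_i$. The
posterior mean and variance at $\vx$ are
\[
\mu(\vx)=\vk^\top\vK^{-1}\mathbf{f},\qquad
\sigma^2(\vx)=\kappa(\vx,\vx)-\vk^\top\vK^{-1}\vk,
\]
with a pseudo-inverse if $\vK$ is singular. We need one property of these
formulas: for fixed points, $f(\vx)-\mu(\vx)$ has law
$\mathcal{N}(0,\sigma^2(\vx))$ and is independent of $\mathbf{f}$. For
$\eta\in(0,1)$, the confidence bounds of \citet{Wang2014} are
\[
\calL_N=\mu-B_N\sigma,\qquad \calU_N=\mu+B_N\sigma,\qquad
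B_N=\sqrt{2\log\frac{\pi^2N^2}{6\eta}}.
\]

\section{SOO and BaMSOO}

Both algorithms work on a $k$-ary tree of cells, $k\ge2$, fixed in advance.
The cell of the root is $\calX$, and the cells of the children of a node
partition the cell of that node. A node $v$ has a cell $X_v$ and a center
$\vx_v\in X_v$. We write $f(v)$ for $f(\vx_v)$, and likewise for other
functions on $\calX$. To \emph{expand} a leaf is to add its children to the
current tree.

Each node receives a score $g(v)$ when it is added. In SOO the score is $f(v)$.
BaMSOO first tests whether the upper bound at $v$ reaches $f^+$. If it does
not, the node is \emph{skipped} and its score is the lower bound.
Algorithm~\ref{alg} gives the details. We call one pass of its outer loop a
\emph{sweep}. Depths with no leaf are passed over, and ties are broken by a
fixed rule. The tree $\calT_n$ and the loss $r_n$ refer to the moment when the
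expansion counter becomes $n$.

\begin{algorithm}[t]
\caption{BaMSOO \citep{Wang2014}}
\label{alg}
\begin{algorithmic}[1]
\STATE Evaluate $f$ at the root, and set $g(\text{root})=f^+=f(\text{root})$
       and $n=N=1$
\LOOP
  \STATE $\nu_{\max}\gets-\infty$
  \FOR{$h=0$ to $\min\{\mathrm{depth}(\calT_n),h_{\max}(n)\}$}
    \STATE Select a leaf $v$ of depth $h$ with the largest score
    \IF{$g(v)>\nu_{\max}$}
      \FOR{each child $w$ of $v$}
        \STATE $N\gets N+1$
        \IF{$\calU_N(w)\ge f^+$}
          \STATE Evaluate $g(w)\gets f(w)$, and update the posterior and $f^+$
        \ELSE
          \STATE $g(w)\gets\calL_N(w)$
        \ENDIF
      \ENDFOR
      \STATE Add the children of $v$ to the tree; \ $\nu_{\max}\gets g(v)$; \
             $n\gets n+1$
    \ENDIF
  \ENDFOR
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\section{Analysis}

We state the assumptions and the results here, and prove them in the Appendix.
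The four assumptions are those of \citet{Wang2014}. Write
$\Delta(\vx)=f^*-f(\vx)$ for the \emph{gap} at $\vx$. Norms and balls $\calB$
are Euclidean.

\begin{assumption}[Domain and kernel]\label{as:kernel}
The set $\calX$ is compact, and $\kappa$ is twice differentiable along the
diagonal.
\end{assumption}

\begin{assumption}[Shape of the maximum]\label{as:shape}
The sample $f\sim\mathrm{GP}(0,\kappa)$ is continuous with a unique maximizer
$\vx^*$. There are $\alpha\in\{1,2\}$ and $c_1,c_2,\rho,\epsilon_0>0$ such
that, for $\vx\in\calX$,
\[
\Delta(\vx)\le c_1\|\vx-\vx^*\|^\alpha
\qquad\text{and}\qquad
\Delta(\vx)\ge
\begin{cases}
c_2\|\vx-\vx^*\|^2&\text{if }\vx\in\calB(\vx^*,\rho),\\
\epsilon_0&\text{otherwise.}
\end{cases}
\]
\end{assumption}

Let $\ell(\vx,\vy)=c_1\|\vx-\vy\|^\alpha$.

\begin{assumption}[Size of the cells]\label{as:size}
There are $c>0$ and $\gamma\in(0,1)$ such that
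$\ell(\vx_v,\vx)\le\delta(h):=c\gamma^h$ whenever $v$ has depth $h$ and
$\vx\in X_v$.
\end{assumption}

\begin{assumption}[Shape of the cells]\label{as:cells}
There is $\nu>0$ such that every cell of depth $h$ contains an $\ell$-ball of
radius $\nu\delta(h)$ around one of its points.
\end{assumption}

From Assumption~\ref{as:kernel} we use only that $\calX$ is bounded. For the
depth limit, we fix $\epsilon\in(0,1)$ and $A\ge1$ and allow any nondecreasing
function with
\begin{equation}\label{eq:cap}
n^\epsilon\le h_{\max}(n)\le An^\epsilon .
\end{equation}
The original statement is the case $A=1$. Our bounds hold for every value
$n\ge2$ that the counter reaches.\footnote{A small depth limit can stop the
counter. With $k=2$ and $h_{\max}(n)=\sqrt n$ read literally, the seven nodes
of depth at most $2$ are used up at $n=8$, and $\sqrt8<3$. This is why we allow
$A>1$. The choice $h_{\max}(n)=\max\{n^\epsilon,\log_2n\}$ satisfies
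\eqref{eq:cap} and never stops the counter: if the shallowest leaf has depth
$h$, then at least $2^h-1$ nodes have been expanded, so $h\le\log_2n$.}
The letter $C$ denotes positive constants, which may change from one occurrence
to the next. They depend only on $D$, $k$, $\epsilon$, $A$, the diameter of
$\calX$ and the constants in Assumptions \ref{as:shape}--\ref{as:cells}. In
particular, they do not depend on $n$ or $\eta$.

The main result is a corollary of Theorem~\ref{thm} in the Appendix.

\begin{corollary}[Corollary 1 of \citealp{Wang2014}]\label{cor:main}
Let $d=D/\alpha-D/4$. Under Assumptions \ref{as:kernel}--\ref{as:cells} and
\eqref{eq:cap}, with probability at least $1-\eta$ the loss of BaMSOO satisfies,
simultaneously in $n$,
\[
r_n\le C\,n^{-\frac{1-\epsilon}{d}}\log^{\frac{\alpha}{4-\alpha}}(n^2/\eta).
\]
\end{corollary}

Changing one exponent in the last step of the proof gives faster rates.

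\begin{corollary}\label{cor:fast}
Under the same assumptions and on the same event,
\[
r_n\le
\begin{cases}
C\,n^{-\frac{2(1-\epsilon)}{D}}\log(n^2/\eta)&\text{if }\alpha=1,\\[6pt]
C\exp\left(-\dfrac1C\min\left\{n^\epsilon,\,
\dfrac{n^{1-\epsilon}}{\log^{D/2}(n^2/\eta)}\right\}\right)&\text{if }\alpha=2.
\end{cases}
\]
\end{corollary}

For example, let $\epsilon=1/2$ and fix $\eta$. Up to logarithmic factors, the
rate for $\alpha=1$ improves from $n^{-2/(3D)}$ to $n^{-1/D}$. For $\alpha=2$
it improves from $n^{-2/D}\log n$ to $\exp(-\Omega(\sqrt n/\log^{D/2}n))$.

The proof runs as follows. Lemmas \ref{lem:margin} and \ref{lem:score} show
that $\Delta\le f^*-g\le K_n\Delta$ at every node, with $K_n$ logarithmic in
$n$. A sweep that reaches the depth of the leaf containing $\vx^*$ expands a
node that scores at least as well as that leaf. The gap of this node is then at
most $K_n\delta(h)$, where $h$ is its depth. Lemma~\ref{lem:count} shows that
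each depth has few such nodes. After many sweeps, the leaf containing $\vx^*$
must therefore be deep.

\section{Discussion}

\citet{Wang2014} noted that their rate for $\alpha=2$ falls short of the rate
of SOO, and traced this to a variance estimate that is linear, rather than
quadratic, in the distance to a sample. Corollary~\ref{cor:fast} shows that no
better interpolation estimate is needed. The variance affects a score only at a
skipped node, and there the skipping rule bounds $\sigma$ in terms of the gap,
which is quadratic when $\alpha=2$.

Like the original bound, ours are stated in terms of expansions. They limit the
harm done by skipping, but they do not say how many evaluations it saves. The
rate for $\alpha=2$ is also not geometric.

\begin{thebibliography}{99}

\bibitem[Agrawal and Goyal(2013)]{Agrawal2013}
S.~Agrawal and N.~Goyal. Thompson sampling for contextual bandits with linear
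payoffs. In \emph{ICML}, 2013.

\bibitem[Bartlett et~al.(2019)]{Bartlett2019}
P.~L. Bartlett, V.~Gabillon and M.~Valko. A simple parameter-free and adaptive
approach to optimization under a minimal local smoothness assumption. In
\emph{ALT}, 2019. arXiv:1810.00997.

\bibitem[de~Freitas et~al.(2012)]{deFreitas2012}
N.~de Freitas, A.~Smola and M.~Zoghi. Exponential regret bounds for Gaussian
process bandits with deterministic observations. In \emph{ICML}, 2012.
arXiv:1206.6457.

\bibitem[Kawaguchi et~al.(2015)]{Kawaguchi2015}
K.~Kawaguchi, L.~P. Kaelbling and T.~Lozano-P\'erez. Bayesian optimization with
exponential convergence. In \emph{NIPS}, 2015. arXiv:1604.01348.

\bibitem[Liu(2027)]{Liu2027}
Y.~Liu. Bounded cumulative regret of GP-UCB at critical Mat\'ern smoothness.
Preprint, 2027. arXiv:2612.50813.

\bibitem[Munos(2011)]{Munos2011}
R.~Munos. Optimistic optimization of a deterministic function without the
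knowledge of its smoothness. In \emph{NIPS}, 2011.

\bibitem[Shekhar and Javidi(2018)]{Shekhar2018}
S.~Shekhar and T.~Javidi. Gaussian process bandits with adaptive
discretization. \emph{Electronic Journal of Statistics}, 12(2), 2018.
arXiv:1712.01447.

\bibitem[Srinivas et~al.(2010)]{Srinivas2010}
N.~Srinivas, A.~Krause, S.~Kakade and M.~Seeger. Gaussian process optimization
in the bandit setting: No regret and experimental design. In \emph{ICML}, 2010.

\bibitem[Tran-The et~al.(2021)]{TranThe2021}
H.~Tran-The, S.~Gupta, S.~Rana and S.~Venkatesh. Bayesian optimistic
optimisation with exponentially decaying regret. In \emph{ICML}, 2021.
arXiv:2105.04332.

\bibitem[Wang et~al.(2014)]{Wang2014}
Z.~Wang, B.~Shakibi, L.~Jin and N.~de Freitas. Bayesian multi-scale optimistic
optimization. In \emph{AISTATS}, PMLR 33:1005--1014, 2014. arXiv:1402.7005.

\end{thebibliography}

\appendix
\section{Proofs}

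The \emph{optimal leaf} of a tree is the leaf whose cell contains $\vx^*$. If
its depth is $h$, its gap is at most $\delta(h)$ by Assumptions \ref{as:shape}
and \ref{as:size}. For $n\ge2$, put
\[
K_n=2B_{kn}^2,\qquad
I_h=\{\text{nodes $v$ of depth $h$ with }\Delta(v)\le K_n\delta(h)\}.
\]
Note that $1\le K_n\le C\log(n^2/\eta)$.

\subsection{Technical Lemmas}

\begin{lemma}[The upper bound has a margin]\label{lem:margin}
Let $\calE$ be the event that, at every test made in line 9 of
Algorithm~\ref{alg},
\begin{equation}\label{eq:margin}
\calL_N(w)\le f(w)\le\calU_N(w)-\sigma(w)/B_N .
\end{equation}
Then $\mathbb{P}(\calE)\ge1-\eta$.
\end{lemma}

\begin{proof}
The tests have indices $N\ge2$, so $B_N>1$. Fix $N$, and condition on the list
of nodes tested up to index $N$ and on which of the earlier ones were evaluated.
There are countably many such events, and each is determined by the values of
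$f$ at its own evaluated points. So, conditionally, $f(w)-\mu(w)$ has the law
of $\sigma(w)Z$ with $Z$ standard normal. We have
$\mathbb{P}(Z>b)\le\frac12e^{-b^2/2}$ for $b\ge0$, and
$(B_N-1/B_N)^2\ge B_N^2-2$. Hence the probability that test $N$ takes place and
violates \eqref{eq:margin} is at most
\[
\mathbb{P}(Z<-B_N)+\mathbb{P}(Z>B_N-1/B_N)
\le\frac{1+e}{2}\,e^{-B_N^2/2}\le\frac{12\eta}{\pi^2N^2}.
\]
The sum over $N\ge2$ is $(2-12/\pi^2)\eta<\eta$.
\end{proof}

The rest of the argument is deterministic.

\begin{lemma}[Scores approximate gaps]\label{lem:score}
On $\calE$, every node $v$ of $\calT_n$ satisfies
\[
r_n\le\Delta(v)\le f^*-g(v)\le K_n\Delta(v).
\]
\end{lemma}

\begin{proof}
This is clear if $v$ was evaluated. Suppose that it was skipped, and let
$\calL,\calU,\sigma,B$ be the quantities in its test. The index of that test is
at most $kn$, so $1\le2B^2\le K_n$. By \eqref{eq:margin}, and because $f^+$
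never decreases,
\[
g(v)=\calL\le f(v)\le\calU<f^+\le f^*.
\]
This gives the first two inequalities. By \eqref{eq:margin} again,
$\sigma\le B(\calU-f(v))$, and so
\[
f^*-g(v)=(f^*-\calU)+2B\sigma
\le(f^*-\calU)+2B^2\bigl(\calU-f(v)\bigr)\le K_n\Delta(v).\qedhere
\]
\end{proof}

\begin{lemma}[Few nodes have a small gap]\label{lem:count}
For $\theta\in\{\frac14,\frac12\}$ and all $h\ge0$,
\[
|I_h|\le C\,K_n^{\theta D}\,\delta(h)^{\theta D-D/\alpha}.
\]
\end{lemma}

\begin{proof}
Let $R$ be the diameter of $\calX$ and $c_0=\min\{c_2,\epsilon_0/R^2\}$.
Assumption~\ref{as:shape} gives $\Delta(\vx)\ge c_0\|\vx-\vx^*\|^2$ on all of
$\calX$. Therefore
\[
\|\vx-\vx^*\|\le R^{1-2\theta}\|\vx-\vx^*\|^{2\theta}\le C\Delta(\vx)^\theta .
\]
Also $\delta(h)^{1/\alpha}\le C(K_n\delta(h))^\theta$, because
$\delta(h)\le c$, $\theta\le1/\alpha$ and $K_n\ge1$. By
Assumption~\ref{as:size}, the cells of the nodes in $I_h$ thus lie within
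distance $C(K_n\delta(h))^\theta$ of $\vx^*$. These cells are disjoint, so the
points provided by Assumption~\ref{as:cells} are at least
$s=(\nu\delta(h)/c_1)^{1/\alpha}$ apart. The open balls of radius $s/2$ around
them are disjoint and lie in a ball of radius $C(K_n\delta(h))^\theta$.
Comparing volumes gives $|I_h|\,s^D\le C(K_n\delta(h))^{\theta D}$.
\end{proof}

\subsection{Main Results}

\begin{theorem}\label{thm}
Let $H$ be the depth of the optimal leaf of $\calT_n$. On $\calE$, we have
$r_n\le\delta(H)$ and
\begin{equation}\label{eq:main}
n\le H^{1/\epsilon}+\bigl(h_{\max}(n)+1\bigr)(M+2),
\qquad\text{where } M=\sum_{h=0}^H|I_h| .
\end{equation}
\end{theorem}

\begin{proof}
The bound on $r_n$ is Lemma~\ref{lem:score} applied to the optimal leaf.

For \eqref{eq:main}, consider the sweeps that contain the $n-1$ expansions
producing $\calT_n$. Each contains at most $h_{\max}(n)+1$ of them. Call a sweep
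\emph{late} if it starts with counter $m\ge H^{1/\epsilon}$, and \emph{early}
otherwise. If there are early sweeps, fewer than $H^{1/\epsilon}-1$ expansions
precede the last of them. So the early sweeps account for at most
$H^{1/\epsilon}+h_{\max}(n)$ expansions.

Take a late sweep other than the final one, and let $v$ be the optimal leaf
when it starts. The depth $h$ of $v$ satisfies $h\le H\le h_{\max}(m)$, so the
sweep reaches depth $h$, and $v$ is still a leaf at that point. The leaf
selected there scores at least $g(v)$. Either it is expanded, or its score is
at most $\nu_{\max}$, which is the score of a shallower node expanded in this
sweep. In both cases the sweep expands a node $u$ of some depth $j\le h$ with
$g(u)\ge g(v)$. By Lemma~\ref{lem:score},
\[
\Delta(u)\le f^*-g(u)\le f^*-g(v)\le K_n\delta(h)\le K_n\delta(j),
\]
so $u\in I_j$. No node is expanded twice, so there are at most $M+1$ late
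sweeps. Altogether,
\[
n-1\le H^{1/\epsilon}+h_{\max}(n)+(M+1)\bigl(h_{\max}(n)+1\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Work on $\calE$, which has probability at least $1-\eta$ by
Lemma~\ref{lem:margin}. Lemma~\ref{lem:count} with $\theta=\frac14$ gives
$|I_h|\le CK_n^{D/4}\delta(h)^{-d}$. As $d>0$, the sequence $\delta(h)^{-d}$
grows geometrically. Hence $M\le CK_n^{D/4}\delta(H)^{-d}$ and
$H^{1/\epsilon}+2\le C\delta(H)^{-d}$. Now \eqref{eq:cap} and \eqref{eq:main}
give $n\le Cn^\epsilon K_n^{D/4}\delta(H)^{-d}$, that is,
\[
r_n\le\delta(H)\le C\,n^{-\frac{1-\epsilon}{d}}K_n^{\frac{D}{4d}} .
\]
Finally, $\frac{D}{4d}=\frac{\alpha}{4-\alpha}$ and $K_n\le C\log(n^2/\eta)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fast}]
Take $\theta=\frac12$ in Lemma~\ref{lem:count}. If $\alpha=1$, then
$|I_h|\le CK_n^{D/2}\delta(h)^{-D/2}$. The preceding argument gives
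$n\le Cn^\epsilon K_n^{D/2}\delta(H)^{-D/2}$, so
$r_n\le CK_n\,n^{-2(1-\epsilon)/D}$.

If $\alpha=2$, then $|I_h|\le CK_n^{D/2}$, and \eqref{eq:main} gives
$n\le H^{1/\epsilon}+Cn^\epsilon K_n^{D/2}(H+1)$. One of the two terms is at
least $n/2$. Hence
$H+1\ge C^{-1}\min\{n^\epsilon,\,n^{1-\epsilon}K_n^{-D/2}\}$, and the claim
follows from $r_n\le c\gamma^H$.
\end{proof}

\end{document}
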